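\documentclass[a4paper,12pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{On the Number of Point Evaluations Needed for Extreme Value Estimation from Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We determine how many point evaluations of $n$ random functions are needed to estimate the extreme value index of their $L^p$-norm. Earlier guarantees approximate every norm accurately, and typically ask for a number of points per function that grows as a power of $n$. We show that this can be avoided. Under a H\"older condition or a variance condition, we construct estimators of the index and of extreme quantiles that have the same limit laws as the classical estimators computed from the exact norms. In standard examples, the average number of evaluations per function may tend to infinity arbitrarily slowly. We then find the minimax rate over all sequential and randomized sampling procedures, for every $p\in[1,\infty]$ and every dimension. The exponent is exact in all cases, and in the main regime the bounds agree up to constants. For $p<\infty$ we also find the exact exponent when all functions receive the same number of evaluations. This restriction raises the cost by a power of $n$.

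\medskip
\noindent\textbf{Keywords:} Extreme quantile estimation, Functional data analysis, Hill estimator, Minimax rate, Multilevel Monte Carlo

\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62R10, 62C20, 65C05

\section{Introduction}

Rainfall fields, load curves and loss processes are functional observations whose size is often heavy-tailed. A natural measure of the size of such a function $Y$ is $X=\|Y\|_p$, and the tail of $X$ is described by its extreme value index $\gamma>0$. The norms are never recorded, since one has only finitely many values of each of the functions $Y_1,\dots,Y_n$. This article determines how many values are needed and how they should be distributed.

The question goes back to Pere, Avelin, Garino, Ilmonen and Viitasaari~\cite{pere}. They approximate each norm from $m$ points and apply the Hill estimator~\cite{hill} to the $k$ largest approximations. The roughness of $Y$ is controlled by a random variable $V$ with extreme value index $\gamma'$. For Riemann sums on $[0,1]$, one may take $V$ to be the $\eta$-H\"older constant of $Y$. For Monte Carlo integration, $V^{2p}$ bounds the variance of the integrand. With $U$ denoting tail quantile functions, they prove that the usual limit laws persist if, respectively,
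\begin{equation}\label{eq:old}
\sqrt k\,m^{-\eta}\frac{U_V(n)}{U_X(n/k)}\to0
\qquad\text{or}\qquad
\sqrt k\Big(\frac nm\Big)^{\frac1{2p}}\frac{U_V(n)}{U_X(n/k)}\to0 .
\end{equation}
Whether anything like \eqref{eq:old} is necessary is not addressed there.

Related work also treats the approximations as if they were exact. In \cite{girard,pere2025}, limit laws are preserved when the relative errors are uniformly $o_\Prob(k^{-1/2})$. Morozov~\cite{morozov} gives conditions under which noisy order statistics inherit the limits of the latent ones, and these are sharp when only the marginal laws of signal and noise are known. Consistency results for estimated principal component scores and for discretely sampled processes appear in \cite{kim} and \cite{drees}. For exact observations the optimal rate is due to Hall and Welsh~\cite{hallwelsh}, and for the mean of functional data the effect of discretization was determined by Cai and Yuan~\cite{caiyuan}. We know of no earlier minimax theory for the extremes of discretely observed functions.

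We estimate smooth tail averages of the norms directly, and leave most individual norms poorly approximated. Let $\nu=(\eta/d+1/p)^{-1}$ in the H\"older model on $[0,1]^d$, and $\nu=2p$ in the Monte Carlo model. Suppose that $p<\infty$ and $\nu\gamma'<1$, which in the Monte Carlo model is already assumed in \cite{pere}. Then Theorem~\ref{thm:clt} gives the limit laws of exact data from $O(m)$ evaluations per function on average, provided that
\begin{equation}\label{eq:new}
m\to\infty\qquad\text{and}\qquad m^{-1/\nu}\,\frac{U_V(n/k)}{U_X(n/k)}\to0 .
\end{equation}
The factors $\sqrt k$ and $n^{1/(2p)}$ of \eqref{eq:old} have disappeared, and $U_V(n)$ has become $U_V(n/k)$. If $V$ and $X$ have comparable tails, any sequence $m\to\infty$ will do.

Our main result, Theorem~\ref{thm:total}, shows that this is optimal, and it also covers $\nu\gamma'\ge1$ and $p=\infty$. Let $-\beta$ be the second-order parameter of $X$, and let $\gamma_0\le\gamma'$ be the smallest admissible value of $\gamma$. With $B$ evaluations in total, chosen in any sequential and randomized way, the minimax rate is $n^{-\beta/(1+2\beta)}+B^{-1/\kappa+o(1)}$, where
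\begin{equation}\label{eq:kappa}
\kappa=\kappa_0+\max\Big\{2+\frac1\beta,\ 1+\nu\gamma'+\frac1\beta,\ \nu\ind\{p=\infty\}\Big\},
\qquad \kappa_0=\frac{\nu(\gamma'-\gamma_0)}{\beta}.
\end{equation}
In the regime of \eqref{eq:new} the term $o(1)$ is absent. Theorem~\ref{thm:each} gives the corresponding exponent when no function may be evaluated more than $m$ times.

The constructions combine several known ideas. Smooth weighting of exceedances is in the spirit of the kernel estimators of \cite{cdm}. The median of means is from \cite{ny}. Bias reduction by a Taylor expansion around an independent pilot is studied, for example, in \cite{zlz}. Multilevel Monte Carlo is due to Heinrich and Giles~\cite{heinrich,giles}; for nested expectations, antithetic differences and adaptive refinement, see \cite{gha}. The new difficulty is that the exceedances form a vanishing fraction of the sample, so all errors have to be small relative to $k/n$, although $V$ is heavy-tailed and unobserved. The lower bounds start from two-point alternatives as in \cite{hallwelsh}, and hide them in small bumps, as is usual in the complexity theory of a single norm~\cite{heinrich2018}. Theorem~\ref{thm:each} also uses moment matching~\cite{lns}, in the finite difference form that appears in \cite{replication}. Here the matched components must be mixed over scales so that they add up to a change of the Pareto exponent.

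Section~\ref{sec:general} introduces the estimators, and gives a finite-sample bound and the limit laws. Section~\ref{sec:minimax} contains the minimax rates, for a fixed total number of evaluations in Section~\ref{sec:total} and for a fixed number per function in Section~\ref{sec:each}. The proofs are in the appendices.

\section{General framework}\label{sec:general}

Let $Y$ be a jointly measurable random function on $D=[0,1]^d$ with $X=\|Y\|_p<\infty$, and let $V\ge0$ be a random variable. We equip $D$ with the maximum norm. The point $T$ is uniform on $D$ and independent of $(Y,V)$. We assume one of the following two conditions, which correspond to the two models of \cite{pere}.
\begin{description}
\item[(H)] $p\in[1,\infty]$, $\eta\in(0,1]$, and $|Y(s)-Y(s')|\le V|s-s'|^\eta$ for all $s,s'\in D$. In this case $\nu=(\eta/d+1/p)^{-1}$.
\item[(MC)] $p\in[1,\infty)$ and $\var(|Y(T)|^p\mid Y)\le V^{2p}$. In this case $\nu=2p$.
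\end{description}
In both cases a bump of norm one on a cube of volume $1/M$ has $V\asymp M^{1/\nu}$. The dependence between $X$ and $V$ is arbitrary. We can evaluate i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$ at points of $D$, and nothing else is observed.

We write $\bar F(x)=\Prob(X>x)$ and $U_X(t)=\inf\{x:\bar F(x)\le1/t\}$. The notation $X\in RV_\gamma$ means that $U_X$ is regularly varying with index $\gamma>0$. The second-order condition $X\in 2RV_{\gamma,\rho}$ is recalled in Appendix~\ref{app:second}.

Fix a threshold $u>0$ and a smooth bounded function $\varphi$ that vanishes on $[-\infty,0]$. Our first task is to approximate the unobserved tail average
\[
\theta(\varphi)=\frac1N\sum_{i=1}^N\varphi\big(\ln(X_i/u)\big),\qquad N\le n.
\]
For an integer $m\ge1$, put
\[
m_l=2^lm,\qquad L=\lfloor\log_2N\rfloor,\qquad n_l=\lceil N2^{-l}(l+1)^{-2}\rceil .
\]

Let first $p<\infty$, and put $f(z)=\varphi(p^{-1}\ln z)$. Fix integers $Q\ge0$ and $r>Q+1$. An \emph{$M$-average} of $Y$ is $M^{-1}\sum_{j\le M}|Y(T_j)/u|^p$, and an \emph{$M$-median} is the median of $2r-1$ such averages. Every average of every function uses its own independent uniform points $T_j$. For a median $\tilde Z$ and averages $Z_1,\dots,Z_Q$, define
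\[
\psi(\tilde Z;Z_1,\dots,Z_Q)=\sum_{j=0}^Q\frac{f^{(j)}(\tilde Z)}{j!}\prod_{i=1}^j(Z_i^*-\tilde Z),
\]
where $Z_i^*=Z_i$ under (MC) and $Z_i^*=\min(Z_i,4\tilde Z)$ under (H).

\paragraph{Scheme 1 (equal allocation, $p<\infty$).}
Compute $\psi_i$ from an $m$-median and $Q$ $m$-averages of $Y_i$, and set $\hat\theta(\varphi)=N^{-1}\sum_{i\le N}\psi_i$.

\paragraph{Scheme 2 (multilevel allocation, $p<\infty$).}
Take $Q=1$. For $l\ge1$, let $Z,Z'$ be $m_{l-1}$-averages, $\tilde Z$ an $m_{l-1}$-median and $\tilde Z'$ an $m_l$-median. Put
\[
\Delta_l=\psi\Big(\tilde Z';\frac{Z+Z'}2\Big)-\frac{\psi(\tilde Z;Z)+\psi(\tilde Z;Z')}2 .
\]
With $\Delta_{l,i}$ computed from $Y_i$, set
\[
\hat\theta(\varphi)=\frac1N\sum_{i=1}^N\psi_i+\sum_{l=1}^L\frac1{n_l}\sum_{i=1}^{n_l}\Delta_{l,i}.
\]

\paragraph{Scheme 3 (sequential refinement, $p=\infty$).}
Take $Q=0$ and $f(z)=\varphi(\ln z)$, and let $t\ge1$. Let $\mathcal G_l=D\cap2^{-s}\mathbb Z^d$, where $s$ is the least integer with $2^{sd}\ge m_l$. These grids are nested. Put $X^{[l]}=\max_{\mathcal G_l}|Y|$ and $\Lambda=\inf\{l\ge0:X^{[l]}>u/2\}$, and define
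\[
\Delta_{j,l}=\ind\{\Lambda=j\}\big(f(X^{[l]}/u)-f(X^{[l-1]}/u)\big).
\]
With $n_l'=\lceil t2^{L-l}(L+1-l)^{-2}\rceil$ and $n_{j,l}=\min(n_j,n_l')$, set
\[
\hat\theta(\varphi)=\frac1N\sum_{i=1}^Nf(X_i^{[0]}/u)+\sum_{l=1}^L\sum_{j=0}^l\frac1{n_{j,l}}\sum_{i=1}^{n_{j,l}}\Delta_{j,l,i}.
\]
To compute $\Delta_{j,l,i}$ we evaluate $Y_i$ on $\mathcal G_j$, and we continue to $\mathcal G_l$ only if $\Lambda_i=j$.

\medskip
The number of points needed to locate $X$ relative to the threshold is measured by
\[
R=u^{-\nu}\max\{V,\min(X,u)\}^\nu .
\]
In the next theorem, $1/t$ plays the role of the exceedance probability, and $M_0$ is the size of $R$ at the same probability level. The sampling error of $\theta(\varphi)$ is then of order $(Nt)^{-1/2}$, so $\mathcal E$ below is the ratio of the approximation error to the sampling error.

\begin{theorem}\label{thm:bound}
Assume (H) or (MC). Suppose that, for some $t,M_0\ge1$, $K_0>0$ and $0<a\le a'<r$,
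\begin{equation}\label{eq:T}
\Prob(X>u/2)\le\frac{K_0}t,\qquad
\Prob(R>yM_0)\le\frac{K_0}t\max(y^{-a},y^{-a'})\quad\text{for all }y>0 .
\end{equation}
Let $\mu=M_0/m\le1$. Then
\[
\E|\hat\theta(\varphi)-\theta(\varphi)|\le C\|\varphi\|_{C^{Q+1}}\frac{\mathcal E}{\sqrt{Nt}}
\]
in each of the following cases.
\begin{enumerate}
\item Scheme 1, with $Q/2<a<(Q+1)/2$ and $\mathcal E=\mu^{\min(a,1)/2}+\mu^a\sqrt{N/t}$.
\item Scheme 2, with $a>1$ and $\mathcal E=\mu^{1/2}$.
\item Scheme 3, with $a>1$ and $\mathcal E=\mu^{b/2}\big(1+\sqrt{N^{1-b}/t}\big)$, for any $b\in(0,1)$ such that $b\le2/\nu$.
\end{enumerate}
The number of evaluations is at most $CNm$, in expectation for Scheme 3. The constant $C$ depends only on $p,d,\nu,Q,r,a,a',b$ and $K_0$.
\end{theorem}

We now define the estimators. Let $\vartheta$ be smooth and non-decreasing, with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. For $h\in(0,1]$, put
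\[
g_h(y)=\vartheta(y/h)-\vartheta(y-1/h),\quad
G_h(y)=\int_{-\infty}^yg_h,\quad
c_h(\gamma)=\frac1\gamma\int_0^\infty g_h(y)e^{-y/\gamma}\,\mathrm dy .
\]
Given $k$, let $t=n/k$ and $N=n-\lceil n/\sqrt k\rceil$. The last $n-N$ functions serve only to select the threshold. For these, let $\check X_i$ be the $p$th root of an $m$-median computed with $u=1$ if $p<\infty$, and let $\check X_i=X_i^{[0]}$ if $p=\infty$. Let $u$ be the $\lceil\sqrt k\rceil$th largest of the $\check X_i$. We estimate $\gamma$ and $x_q=U_X(1/q)$ by
\begin{equation}\label{eq:est}
\hat\gamma_n=\frac{\hat\theta(G_h)}{\hat\theta(g_h)},\qquad
\hat x_q=u\left(\frac{\hat\theta(g_h)}{q\,c_h(\hat\gamma_n)}\right)^{\hat\gamma_n},
\end{equation}
with arbitrary values when these expressions are undefined.

\begin{theorem}\label{thm:clt}
Assume (H) or (MC), with $X\in RV_\gamma$ and $V\in RV_{\gamma'}$. Fix $0<a<1/(\nu\gamma')$, a case of Theorem~\ref{thm:bound} that applies to this $a$, and $r>\max\{Q+1,1/(\nu\gamma),1/(\nu\gamma')\}$. Let $k,h,m$ depend on $n$ so that $k\to\infty$, $k/n\to0$, $h\to0$ and
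\[
\mu=\frac1m\max\left\{1,\Big(\frac{U_V(n/k)}{U_X(n/k)}\Big)^\nu\right\}\to0 .
\]
Let $\mathcal E_n$ be the corresponding value of $\mathcal E$.
\begin{enumerate}
\item If $\mathcal E_n=o(h^{Q+1}\sqrt k)$, then $\hat\gamma_n\to\gamma$ in probability.
\item If $\mathcal E_n=o(h^{Q+1})$, $X\in2RV_{\gamma,\rho}$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$, then
\[
\sqrt k(\hat\gamma_n-\gamma)\stackrel d\to\mathcal N\Big(\frac\lambda{1-\rho},\gamma^2\Big).
\]
\item If, in addition, $\rho<0$ and $q=q_n$ satisfies $nq=o(k)$ and $\ln(nq)=o(\sqrt k)$, then
\[
\frac{\sqrt k}{\ln(k/(nq))}\Big(\frac{\hat x_q}{x_q}-1\Big)\stackrel d\to\mathcal N\Big(\frac\lambda{1-\rho},\gamma^2\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
These are the limits of the Hill estimator and of the associated quantile estimator for exact data \cite[Theorems 3.2.5 and 4.3.8]{dhf}. A suitable $h$ exists whenever $\mathcal E_n\to0$. For Scheme 2 one can take $h=\mu^{1/5}$, and then \eqref{eq:new} is the only condition on $m$. Schemes 1 and 2 fix all their points in advance, and their formulas do not involve $\eta$.
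\end{remark}

\begin{remark}
The median protects against false exceedances. Under (MC), a function with $V=1$ may satisfy $|Y|^p=2mu^p$ on a set of volume $(2mu^p)^{-2}$ and vanish elsewhere. Its norm is small, yet its Monte Carlo norm exceeds $u$ with probability of order $u^{-2p}/m$. If $\gamma<1/(2p)$ and $m$ grows slowly, this is far larger than $\bar F(u)$. The median raises this probability to the power $r$, and the Taylor terms then reduce the bias of the median.
\end{remark}

\section{Minimax rates for regularly varying $L^p$-norms}\label{sec:minimax}

Fix one of the conditions (H) and (MC), and constants $0<\gamma_0<\gamma_1$, $\gamma'\ge\gamma_0$, $\beta>0$ and $K\ge3$. Under (MC) we assume $\gamma'<1/(2p)$, as in \cite{pere}. Let $\mathcal P$ be the class of laws of $(Y,V)$ that satisfy the chosen condition and, for some $\gamma\in[\gamma_0,\gamma_1]$ and $c_X\in[1/K,K]$,
\begin{align}
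\big|c_X^{-1}x^{1/\gamma}\bar F(x)-1\big|&\le Kx^{-\beta/\gamma},&&x\ge1,\label{eq:hall}\\
\Prob(V>v)&\le Kv^{-1/\gamma'},&&v>0.\label{eq:Vtail}
\end{align}
Condition \eqref{eq:hall} is the usual uniform counterpart of the second-order condition with $\rho=-\beta$.

A \emph{procedure} selects pairs $(i,s)\in\{1,\dots,n\}\times D$ one at a time, observes $Y_i(s)$, and finally returns an estimate $\hat\gamma$. Each selection may depend on all earlier answers and on independent randomization. The procedure has \emph{accuracy} $\delta$ if $\Prob(|\hat\gamma-\gamma|>\delta)\le1/3$ for every law in $\mathcal P$.

\subsection{Fixed total number of evaluations}\label{sec:total}

Let $\delta_{\rm tot}(n,B)$ be the infimum of the accuracies of procedures that make at most $B$ evaluations.

\begin{theorem}\label{thm:total}
Let $\kappa$ be given by \eqref{eq:kappa}. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $n,B\ge1$,
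\[
c\big(n^{-\frac\beta{1+2\beta}}+B^{-\frac1\kappa-\varepsilon}\big)
\le\delta_{\rm tot}(n,B)\le
C\big(n^{-\frac\beta{1+2\beta}}+B^{-\frac1\kappa+\varepsilon}\big).
\]
If $\nu\gamma'<1$, and either $p<\infty$ or $\nu\le2+1/\beta$, then both bounds hold with $\varepsilon=0$. In particular, this is always so under (MC).
\end{theorem}

\begin{remark}
When $\varepsilon=0$ is allowed, the rate of exact data is attainable if and only if
\[
B/n\gtrsim n^{\nu(\gamma'-\gamma_0)/(1+2\beta)} .
\]
For $\gamma=\gamma_0$ and the optimal $k\asymp n^{2\beta/(1+2\beta)}$, this is the boundary of \eqref{eq:new}. If $\gamma'=\gamma_0$, a bounded average number of evaluations per function suffices.
\end{remark}

\begin{remark}
The three terms of the maximum in \eqref{eq:kappa} correspond to three tasks. One has to find enough exceedances, to detect a small additional population of exceedances with very narrow peaks, and, for $p=\infty$, to measure the height of a peak accurately. The proof shows that sequential sampling does not improve the exponent when $p<\infty$.
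\end{remark}

\begin{example}\label{ex:sup}
Let $Y=\mathcal R\mathcal Z$, where $\Prob(\mathcal R\le x)=\exp(-x^{-5})$ and $\mathcal Z$ is an independent Brownian motion on $[0,1]$. Let $p=\infty$ and $k=\lfloor n^{2/3}\rfloor$. For every admissible $\eta$, the first condition in \eqref{eq:old} requires $m/n^{14/15}\to\infty$. Scheme 3 gives the same limit laws for any $m\to\infty$.
\end{example}

\subsection{Fixed number of evaluations per function}\label{sec:each}

Let $\delta_{\rm each}(n,m)$ be the infimum of the accuracies of procedures that evaluate each function at most $m$ times. This covers grids, common random points, independent random points and sequential designs.

\begin{theorem}\label{thm:each}
Let $p<\infty$ and $\kappa'=\kappa_0+\nu\gamma'$. For all $\varepsilon,C_0>0$ there are $c,C>0$ such that, whenever $n\le m^{C_0}$,
\[
c\big(n^{-\frac\beta{1+2\beta}}+m^{-\frac1{\kappa'}-\varepsilon}\big)
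\le\delta_{\rm each}(n,m)\le
C\big(n^{-\frac\beta{1+2\beta}}+m^{-\frac1{\kappa'}+\varepsilon}\big).
\]
The upper bound holds for all $n$ and $m$, and is attained with independent uniform points.
\end{theorem}

\begin{remark}
Let $k=n^{2\beta/(1+2\beta)}$. By Theorems~\ref{thm:total} and~\ref{thm:each}, equal allocation multiplies the number of evaluations needed for the rate of exact data by $k^{\min(\nu\gamma',1)/2+o(1)}$. In both theorems the tuning parameters depend on the class $\mathcal P$. We do not treat adaptation to the class, nor do we identify the subpolynomial factors when $\varepsilon>0$.
\end{remark}

\begin{example}\label{ex:mc}
Let $\mathcal R$ and $k$ be as in Example~\ref{ex:sup}, and let $p=2$. Let $Y=\mathcal R\mathcal Z$, where $\mathcal Z$ is an independent, possibly discontinuous, random field on $[0,1]^d$ with $0<\E\|\mathcal Z\|_4^{15}<\infty$. The second condition in \eqref{eq:old} requires $m/n^{43/15}\to\infty$. Scheme 1 needs only $m\ge n^{4/15+\varepsilon}$, and Scheme 2 only $m\to\infty$.
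\end{example}

\begin{appendices}

Appendix~\ref{app:second} recalls the second-order condition. Appendices~\ref{app:general} and~\ref{app:minimax} contain the proofs, and Appendix~\ref{app:examples} verifies the examples. The constants $c,C>0$ may change from line to line.

\section{Second-order conditions}\label{app:second}

\begin{definition}
For $\gamma>0$ and $\rho\le0$, we write $X\in2RV_{\gamma,\rho}$ if there is a function $A(t)\to0$ of constant sign such that
\[
\lim_{t\to\infty}\frac{U_X(tx)/U_X(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}\rho,\qquad x>0 .
\]
Expressions with $\rho=0$ are understood as limits.
\end{definition}

We use the following standard consequence of \cite[Theorems 2.3.9 and B.2.18]{dhf}. The function $|A|$ is regularly varying, and
\begin{equation}\label{eq:2rv}
\frac{\bar F(ue^y)}{\bar F(u)}=e^{-y/\gamma}\Big(1+A\big(1/\bar F(u)\big)w_u(y)\Big),\qquad y\ge0,
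\end{equation}
where $w_u(y)\to(e^{\rho y/\gamma}-1)/(\gamma\rho)$ locally uniformly as $u\to\infty$. For large $u$ we have $|w_u(y)|\le Ce^{y/(2\gamma)}$, and $|w_u(y)|\le C$ if $\rho<0$.

\section{Proofs of Theorem \ref{thm:bound} and Theorem \ref{thm:clt}}\label{app:general}

Since $\hat\theta$ is linear in $\varphi$, we may assume $\|\varphi\|_{C^{Q+1}}\le1$ when proving Theorem~\ref{thm:bound}. Then
\begin{equation}\label{eq:f}
|f^{(j)}(x)|\le Cx^{-j}\ind\{x>1\},\qquad 0\le j\le Q+1.
\end{equation}
We write $\chi=\ind\{X>u/2\}$. A subscript $Y$ denotes conditioning on $(Y,V)$.

\begin{lemma}\label{lem:one}
Let $p<\infty$, $z=(X/u)^p$, $\bar z=\max(z,1)$ and $\xi=R/M$. Let $\psi$ be computed from an $M$-median $\tilde Z$ and $M$-averages $Z_1,\dots,Z_Q$. Then, for $y>0$,
\begin{equation}\label{eq:crude}
\Prob_Y(|\tilde Z-z|>y\bar z)\le C(\xi/y^2)^r,\qquad \E_Y\psi^2\le C(1+\xi)^Q .
\end{equation}
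If $\xi\le1$, then also
\begin{align}
\E_Y(\psi-f(z))^2&\le C(\chi\xi+\xi^r),\label{eq:var}\\
|\E_Y\psi-f(z)|&\le C(\chi\xi^{(Q+1)/2}+\xi^r),\label{eq:bias}\\
\E_Y\big(\psi-f(z)-f'(z)(Z_1-z)\big)^2&\le C(\chi\xi^2+\xi^r)\quad\text{when }Q=1.\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: moments.} Let $W=|Y(T)/u|^p$, so that $\E_YW=z$. Under (MC) we have $\var_YW\le R$. Under (H), $|Y|\ge\|Y\|_\infty/2$ on a neighborhood of a maximizer whose volume is at least $\min\{1,(\|Y\|_\infty/(2V))^{d/\eta}\}$. Integrating over this set gives
\[
\|Y\|_\infty^p\le2^p\max(X^p,X^{p-\nu}V^\nu).
\]
As $\nu<p$, it follows that $W\le2^p\bar zR$, and hence $\var_YW\le2^p\bar z^2R$.

If the median deviates from $z$ by more than some amount, then so do $r$ of the $2r-1$ averages. Chebyshev's inequality therefore gives the first bound in \eqref{eq:crude}. Under (MC) that bound holds with $1$ in place of $\bar z$. Since $r>Q+1$, we obtain under (MC), for every $\xi$,
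\begin{equation}\label{eq:momMC}
\E_Y(Z_i-z)^2\le\xi,\qquad \E_Y|\tilde Z-z|^s\le C\xi^{s/2},\quad 0<s\le2Q+2 .
\end{equation}
Under (H), for $\xi\le1$ and every $s\ge2$, Rosenthal's inequality gives
\begin{equation}\label{eq:momH}
\E_Y|Z_i-z|^s+\E_Y|\tilde Z-z|^s\le C_s\bar z^s(\xi^{s/2}+\xi^{s-1})\le 2C_s\bar z^s\xi^{s/2}.
\end{equation}

Under (H), \eqref{eq:f} and the truncation give $|\psi|\le C$. Under (MC), the factors $Z_i-\tilde Z$ are independent given $\tilde Z$, with second moments at most $\xi+(\tilde Z-z)^2$. By \eqref{eq:momMC}, the $j$th term of $\psi$ then has second moment at most $C\xi^j$. This proves the second bound in \eqref{eq:crude}. From now on, $\xi\le1$.

\textbf{Step 2: $z\le1/2$.} Here $f(z)=f'(z)=0$ and $|\psi|\le C\ind\{\tilde Z>1\}\prod_i(1+Z_i)$. By independence and \eqref{eq:crude}, both $\E_Y|\psi|$ and $\E_Y\psi^2$ are at most $C\xi^r$.

\textbf{Step 3: $z>1/2$ under (MC).} Now $\chi=1$. The bounds on the terms of $\psi$ from Step 1, together with $|f(\tilde Z)-f(z)|\le C|\tilde Z-z|$, give \eqref{eq:var}. The conditional mean of $\psi$ given $\tilde Z$ is the Taylor polynomial of $f$ at $\tilde Z$, evaluated at $z$. It differs from $f(z)$ by at most $C|\tilde Z-z|^{Q+1}$, which gives \eqref{eq:bias}. For $Q=1$, the expression that is squared in \eqref{eq:lin} equals
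\[
\big[f(\tilde Z)+f'(\tilde Z)(z-\tilde Z)-f(z)\big]+\big(f'(\tilde Z)-f'(z)\big)(Z_1-z).
\]
Its absolute value is at most $C|\tilde Z-z|^2+C|\tilde Z-z||Z_1-z|$, and \eqref{eq:lin} follows by independence.

\textbf{Step 4: $z>1/2$ under (H).} Let $\psi^\circ$ be the statistic without truncation, and let $\Omega=\{|\tilde Z-z|\le z/2\}$. On $\Omega$ we have $|f^{(j)}|\le Cz^{-j}$ between $z$ and $\tilde Z$, which cancels the factors $\bar z\le2z$ in \eqref{eq:momH}. As $\Omega$ is determined by $\tilde Z$, Step 3 gives the three bounds for $\psi^\circ$ when the errors are multiplied by $\ind_\Omega$. We have $\psi=\psi^\circ$ on $\Omega\cap\{Z_i\le2z\text{ for all }i\}$. By \eqref{eq:momH}, the complement of this event has probability $O(\xi^s)$ for every $s$. The variables $\psi$, $\psi^\circ\ind_\Omega$, $f(z)$ and $f'(z)(Z_1-z)$ have bounded fourth moments, so the Cauchy--Schwarz inequality completes the proof.
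\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Put $\xi_l=R/m_l$ and $\mu_l=2^{-l}\mu$. By \eqref{eq:T}, $t\Prob(\xi_l>y)$ is at most $K_0(\mu_l/y)^a$ for $y\ge\mu_l$, and at most $K_0(\mu_l/y)^{a'}$ for $y<\mu_l$. Also $t\E\chi\le K_0$. Integration gives
\begin{equation}\label{eq:int}
\begin{aligned}
t\,\E\min(\xi_l,1)^r&\le C\mu_l^a,\\
t\,\E[\chi\min(\xi_l,1)^s]&\le C\mu_l^{\min(s,a)},&&s>0,\ s\ne a,\\
t\,\E[\xi_l^s\ind\{\xi_l\ge y\}]&\le C_y\mu_l^a,&&0\le s<a,\ y>0.
\end{aligned}
\end{equation}

\textbf{Scheme 1.} Split $\psi-f(z)$ according to whether $\xi_0\le1$. By \eqref{eq:var}, \eqref{eq:bias} and \eqref{eq:int}, the part on $\{\xi_0\le1\}$ has mean $O(\mu^a/t)$ and second moment $O(\mu^{\min(a,1)}/t)$. By \eqref{eq:crude} and $Q/2<a$, the other part has first absolute moment $O(\mu^a/t)$. Averaging $N$ independent copies gives the claim. Each function is evaluated $(2r-1+Q)m$ times.

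\textbf{Scheme 2.} Decreasing $a$ preserves \eqref{eq:T}, so assume $1<a<2$. Apply \eqref{eq:lin} to the three terms of $\Delta_l$. The constant and the linear parts cancel, and hence $\E_Y\Delta_l^2\le C(\chi\xi_{l-1}^2+\xi_{l-1}^r)$ if $\xi_{l-1}\le1$. Otherwise $\E_Y\Delta_l^2\le C\xi_{l-1}$ by \eqref{eq:crude}. Thus \eqref{eq:int} gives $\E\Delta_l^2\le C\mu_l^a/t$. In the same way, \eqref{eq:var} gives $\E(\psi_i-f(z_i))^2\le C\mu/t$. By Minkowski's inequality, the standard deviation of $\hat\theta-\theta$ is at most
\[
C\sqrt{\frac\mu{Nt}}\Big(1+\sum_{l\ge1}(l+1)2^{l(1-a)/2}\Big)\le C\sqrt{\frac\mu{Nt}} .
\]
The means telescope, so $\E(\hat\theta-\theta)$ is the mean of $\psi-f(z)$ for $M=m_L$. By \eqref{eq:crude}, \eqref{eq:bias} and \eqref{eq:int}, it is $O(\mu_L/t)=O(\mu/(Nt))$. The number of evaluations is at most $C\sum_{l\le L}n_lm_l\le CNm$.

\textbf{Scheme 3.} We have $\#\mathcal G_l\le4^dm_l$ and $0\le X-X^{[l]}\le Vm_l^{-1/\nu}\le u\xi_l^{1/\nu}$. If $\Delta_{j,l}\neq0$, then $X>u$. If moreover $j\ge1$, then $X^{[j-1]}\le u/2$, and so $\xi_{j-1}\ge2^{-\nu}$. Therefore
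\begin{equation}\label{eq:Djl}
|\Delta_{j,l}|\le C\chi\min(\xi_l,1)^{1/\nu}\,\ind\{j=0\text{ or }\xi_j\ge2^{-\nu-1}\}.
\end{equation}
Since $\min(\xi_l,1)^{2/\nu}\le\xi_l^b=2^{-(l-j)b}\xi_j^b$ and $b<a$, \eqref{eq:int} yields
\[
t\,\E\Delta_{j,l}^2\le C\mu^b2^{-ja-(l-j)b},\qquad
t\,\E\big(f(X^{[0]}/u)-f(X/u)\big)^2\le C\mu^b .
\]
Because $0<b<1<a$, we have
\[
\sum_{0\le j\le l\le L}2^{-ja/2-(l-j)b/2}\big(n_j^{-1/2}+(n_l')^{-1/2}\big)\le C\big(N^{-1/2}+t^{-1/2}N^{-b/2}\big).
\]
Minkowski's inequality now bounds the standard deviation of $\hat\theta-\theta$ by $C\mathcal E/\sqrt{Nt}$. If $\Lambda>l$, then $f(X^{[l]}/u)=f(X^{[l-1]}/u)=0$. So the means telescope, and
\[
|\E(\hat\theta-\theta)|=\big|\E\big(f(X^{[L]}/u)-f(X/u)\big)\big|\le C\mu_L^{b/2}/t\le C\mathcal E/\sqrt{Nt}.
\]
Finally, $\Lambda<\infty$ implies $\chi=1$. The expected number of evaluations is thus at most $C\sum_{l\le L}m_l(n_l+n_l'K_0/t)\le CNm$.
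\end{proof}

The next lemma controls the choice of the threshold.

\begin{lemma}\label{lem:thr}
Assume \eqref{eq:T} and $\mu\le1$, and let $0<x<x'$. With $C$ depending also on $x$ and $x'$,
\[
\Prob(\check X>x'u)\le\Prob(X>xu)+C\mu^a/t,\qquad
\Prob(\check X>xu)\ge\Prob(X>x'u)-C\mu^a/t .
\]
\end{lemma}

\begin{proof}
Suppose that one of $X,\check X$ is at most $xu$ and the other exceeds $x'u$. For $p<\infty$ this implies $|\tilde Z-z|>c\bar z$, where $\tilde Z=(\check X/u)^p$. For $p=\infty$ it implies $\xi_0\ge c$. By \eqref{eq:crude} and \eqref{eq:int}, these events have probability at most $C\mu^a/t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\textbf{Step 1: reduction to exact norms.} Put $u_*=U_X(t)$ and $M_0=m\mu$, and choose $a'$ with $\max\{1/(\nu\gamma),1/(\nu\gamma')\}<a'<r$. For $u\in[u_*/2,2u_*]$,
\[
\Prob(R>yM_0)\le\Prob\big(V>y^{1/\nu}U_V(t)/2\big)+\ind\{y<1\}\Prob\big(X>y^{1/\nu}u_*/2\big).
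\]
Potter's bounds \cite[Proposition B.1.9]{dhf} show that each term is at most $Ct^{-1}\max(y^{-a},y^{-a'})$ as long as its argument exceeds a fixed level. At that level the bound is at least a positive constant, so it extends to smaller $y$ after $C$ is enlarged. Thus \eqref{eq:T} holds for large $n$, uniformly in $u\in[u_*/2,2u_*]$.

By Lemma~\ref{lem:thr}, $t\Prob(\check X>xu_*)\to x^{-1/\gamma}$ for $x>0$. The number of $\check X_i$ above $xu_*$ is therefore binomial with mean $\sqrt k(x^{-1/\gamma}+o(1))$. Chebyshev's inequality shows that the selected threshold satisfies $u/u_*\to1$ in probability. It is independent of the first $N$ functions and their points, so it suffices to prove the claims for an arbitrary deterministic sequence $u\sim u_*$. Then $t\bar F(u)\to1$. The $C^{Q+1}$-norms of $g_h$ and $G_h$ are $O(h^{-Q-1})$, and Theorem~\ref{thm:bound} gives
\begin{equation}\label{eq:transfer}
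\sqrt k\,t\big(\hat\theta(\varphi)-\theta(\varphi)\big)=O_\Prob(\mathcal E_nh^{-Q-1}),\qquad\varphi\in\{g_h,G_h\}.
\end{equation}

\textbf{Step 2: the index.} Given $X>u$, the variable $\ln(X/u)$ converges, with all its moments, to the exponential law with mean $\gamma$. On $(0,\infty)$ we have $0\le g_h\le1$ and $0\le G_h(y)\le y$, and $g_h\to1$ and $G_h(y)\to y$ locally uniformly. Hence $t\theta(g_h)$ and $t\theta(G_h)$ have means tending to $1$ and $\gamma$, and variances $O(1/k)$. With \eqref{eq:transfer}, this proves Part 1.

Let $\varphi=G_h-\gamma g_h$, so that $\hat\gamma_n-\gamma=\hat\theta(\varphi)/\hat\theta(g_h)$. By the above, $t\E\varphi(\ln(X/u))^2\to\gamma^2$ and $t\E\varphi(\ln(X/u))^4=O(1)$. Integration by parts gives $\int_0^\infty\varphi'(y)e^{-y/\gamma}\,\mathrm dy=0$. Therefore, by \eqref{eq:2rv},
\[
\frac{\E\varphi(\ln(X/u))}{\bar F(u)A(1/\bar F(u))}
=\int_0^\infty(g_h-\gamma g_h')(y)\,e^{-y/\gamma}w_u(y)\,\mathrm dy\to\frac1{1-\rho}.
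\]
The term with $g_h'$ vanishes in the limit, because $g_h'$ is the difference of probability densities on $[0,h]$ and on $[1/h,1+1/h]$. Lyapunov's theorem gives $\sqrt k\,t\theta(\varphi)\stackrel d\to\mathcal N(\lambda/(1-\rho),\gamma^2)$, and Part 2 follows from \eqref{eq:transfer}.

\textbf{Step 3: quantiles.} By \eqref{eq:2rv}, $\E\theta(g_h)=\bar F(u)(c_h(\gamma)+O(k^{-1/2}))$. Moreover, $c_h(\gamma)\to1$, and $c_h'$ is bounded near $\gamma$ uniformly in $h$. Hence
\[
\hat\theta(g_h)/c_h(\hat\gamma_n)=\bar F(u)\big(1+O_\Prob(k^{-1/2})\big).
\]
For $\rho<0$ the function $w_u$ is bounded, and inverting \eqref{eq:2rv} gives $x_q=u(\bar F(u)/q)^\gamma(1+O(k^{-1/2}))$. Consequently,
\[
\ln(\hat x_q/x_q)=(\hat\gamma_n-\gamma)\ln(\bar F(u)/q)+O_\Prob(k^{-1/2}).
\]
Here $\ln(\bar F(u)/q)\sim\ln(k/(nq))$, which tends to infinity and is $o(\sqrt k)$. Part 3 now follows from Part 2.
\end{proof}

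\section{Proofs of Theorem \ref{thm:total} and Theorem \ref{thm:each}}\label{app:minimax}

Both minimax accuracies are bounded and non-increasing in each argument. It therefore suffices to work with small values of the parameter $\delta$ below.

\subsection{Upper bounds}

Let $k=\lceil\delta^{-2}\rceil$, $t=\lceil\delta^{-1/\beta}\rceil$ and $h=1$. We use $n=kt\asymp\delta^{-2-1/\beta}$ functions and ignore any others. We shall obtain accuracy $C\delta$ from $O(\delta^{-\kappa-\varepsilon})$ evaluations in total, with $\varepsilon=0$ if $\nu\gamma'<1$, or from $O(\delta^{-\kappa'-\varepsilon})$ evaluations per function. Taking the smallest $\delta$ that the available functions and evaluations permit then gives the upper bounds.

Put $u_*=(c_Xt)^\gamma$ and $M_0=t^{\nu(\gamma'-\gamma_0)}\asymp\delta^{-\kappa_0}$. By \eqref{eq:Vtail} and the bound $\bar F(x)\le Cx^{-1/\gamma}$, condition \eqref{eq:T} holds with
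\[
a=\frac1{\nu\gamma'},\qquad a'=\max\Big\{2,\frac1{\nu\gamma_0}\Big\},
\]
uniformly over $\mathcal P$ and $u\in[u_*/2,2u_*]$. We take $r>\max(a',Q+1)$. By \eqref{eq:hall} and Lemma~\ref{lem:thr}, there is $\mu_*\in(0,1)$ such that $\mu\le\mu_*$ implies
\[
t\Prob(\check X>2u_*)\le1-c,\qquad t\Prob(\check X>u_*/2)\ge1+c .
\]
The selected threshold then lies in $[u_*/2,2u_*]$ with probability tending to one, uniformly over $\mathcal P$. We condition on such a value $u$. By \eqref{eq:hall},
\[
t\E\theta(g_1)=w\,c_1(\gamma)+O(\delta),\qquad t\E\theta(G_1)=w\gamma\,c_1(\gamma)+O(\delta),
\]
where $w=tc_Xu^{-1/\gamma}\asymp1$. By Markov's inequality, \eqref{eq:est} has accuracy $C\delta$ as soon as
\begin{equation}\label{eq:goal}
t\,\E|\hat\theta(\varphi)-\E\theta(\varphi)|\le C\delta,\qquad\varphi\in\{g_1,G_1\}.
\end{equation}
Since $\var(t\theta(\varphi))\le C\delta^2$, this holds whenever Theorem~\ref{thm:bound} applies with $\mathcal E\le C$. For Scheme 3 we stop when the cost exceeds $100$ times the bound on its expectation. This adds at most $1/100$ to the error probability.

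\textbf{Theorem \ref{thm:each}.} Decrease $a$ slightly so that $2a$ is not an integer. Use Scheme 1 with $Q=\lfloor2a\rfloor$ and $m=\lceil M_0\delta^{-1/a}\rceil$. Then $\mathcal E\le C$, and each function is evaluated $O(\delta^{-\kappa'-\varepsilon})$ times.

\textbf{Theorem \ref{thm:total} for $a>1$.} If $p<\infty$, use Scheme 2 with $m=\lceil M_0/\mu_*\rceil$. If $p=\infty$, use Scheme 3 with $2/b=\max(\nu,2+1/\beta)$ and $m=\lceil M_0\max(1,\delta^{-2/b}/n)/\mu_*\rceil$. In both cases $\mathcal E\le C$ and $nm\asymp\delta^{-\kappa}$.

In the two remaining cases $a\le1$, so (H) holds. We put $\delta'=\delta^{1+\varepsilon'}$, with $\varepsilon'>0$ small.

\textbf{Theorem \ref{thm:total} for $a\le1$ and $p<\infty$.} Let $\tilde a\in(1,2)$, $y_*=(\delta')^{-1/a}$ and $M_1=y_*^{1-a/\tilde a}$. Use Scheme 2 with $m=\lceil M_0M_1/\mu_*\rceil$. For the analysis only, replace $(Y,V)$ by $(0,0)$ on the event $\{R>y_*M_0\}$. This event has probability $O(\delta'/t)$, and $\psi$ and $\Delta_l$ are bounded under (H). So the left side of \eqref{eq:goal} changes by $O(L\delta')=o(\delta)$.

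For $1\le yM_1\le y_*$ we have $(yM_1)^{-a}\le y^{-\tilde a}$, and for $yM_1<1$ we have $(yM_1)^{-a'}\le y^{-a'}$. Hence the modified pair satisfies \eqref{eq:T} with $M_0M_1$ and $\tilde a$ in place of $M_0$ and $a$. Theorem~\ref{thm:bound} now gives \eqref{eq:goal}. The cost is $O(nM_0M_1)$, and its exponent tends to $\kappa_0+1+1/a+1/\beta=\kappa$ as $\tilde a\to1$ and $\varepsilon'\to0$.

\textbf{Theorem \ref{thm:total} for $a\le1$ and $p=\infty$.} Let $S=(\delta')^{-(\kappa-\kappa_0)}$, so that
\begin{equation}\label{eq:S}
S\ge c\max\big\{t(\delta')^{-2},\ t(\delta')^{-1-1/a},\ (\delta')^{-\nu}\big\}.
\end{equation}
Use Scheme 3 with $m=\lceil M_0/\mu_*\rceil$ and the modified sizes
\[
L=\lfloor\log_2S\rfloor,\qquad n_j=\min(N,\lceil S2^{-j}\rceil),\qquad n_l'=\lceil St2^{-l}\rceil .
\]
The expected cost is $O(SmL)$, which is $O(\delta^{-\kappa-\varepsilon})$ for small $\varepsilon'$.

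Let $\Omega_0=\{R\le M_0\}$ and $\Omega_y=\{2^{y-1}<R/M_0\le2^y\}$ for $y=1,2,\dots$. Write $v=\min(1,2^{(y-l)/\nu})$ and $w=2^{-ya}$. By \eqref{eq:T} and \eqref{eq:Djl}, the piece $\Delta_{j,l}\ind_{\Omega_y}$ is bounded by $Cv$, is non-zero with probability at most $Cw/t$, and vanishes unless $j\le y+C$. We bound the contribution of the centered average of each piece to the left side of \eqref{eq:goal}.

For fixed $(j,l)$, the pieces with $w<\delta'$ contribute $O(\delta')$ together, by their first moments. Each of the $O(L)$ other pieces contributes $O(\delta')$ if $vw<\delta'$. If $vw\ge\delta'$, we use the second moment and the inequalities $2^j\le Cw^{-1/a}$ and $2^l\le v^{-\nu}w^{-1/a}$. The squared contribution is then at most
\[
\frac{Cv^2wt}{n_{j,l}}\le Cv^2w\delta^2+\frac CS\big(tw^{1-1/a}+v^{2-\nu}w^{1-1/a}\big)\le Cv^2w\delta^2+C(\delta')^2 .
\]
The last step uses \eqref{eq:S}, and the fact that a monomial on $\{v,w\le1,\ vw\ge\delta'\}$ is maximal at $(1,1)$, $(\delta',1)$ or $(1,\delta')$. The sum of $v\sqrt w$ over the non-vanishing pieces is at most $C\sum_y(y+1)^22^{-ya/2}<\infty$. All pieces together thus contribute $O(\delta+L^3\delta')=O(\delta)$.

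The centered first average in $\hat\theta$ contributes $O(\sqrt{t/N})=O(\delta)$. The bias contributes at most
\[
C\sum_y2^{-ya}\min(1,2^{(y-L)/\nu})\le CL(S^{-1/\nu}+S^{-a})\le CL\delta' .
\]
This proves \eqref{eq:goal}. \qed

\subsection{Lower bounds}

Suppose that $P_0,P_1\in\mathcal P$, and that for every admissible procedure the two laws of the transcript are at total variation distance less than $1/3$. Then no accuracy smaller than half the difference of the two indices is possible. We construct five such pairs. Throughout,
\[
t=\delta^{-1/\beta},\qquad u=t^{\gamma_0},\qquad M_0=t^{\nu(\gamma'-\gamma_0)}=\delta^{-\kappa_0}.
\]

\textbf{Preliminaries.} For $\alpha\in(1/\gamma_1,1/\gamma_0]$, let $F_0$ be the law with an atom $1/2$ at zero and density $f_0(x)=\frac\alpha2x^{-\alpha-1}$ on $[1,\infty)$. We check membership in $\mathcal P$ by two criteria.

\emph{(i) Let $1/\gamma_1\le\alpha'\le\alpha\le\alpha'+\zeta_0$ and $x_0\ge1$. Suppose that $\bar F(x)=c_Xx^{-\alpha'}$ for $x\ge x_0$, and that $|2x^\alpha\bar F(x)-1|\le\zeta_0$ on $[1,x_0]$. If $\zeta_0x_0^{\beta/\gamma_0}$ is below a small constant, then \eqref{eq:hall} holds with $\gamma=1/\alpha'$.} Indeed, $2c_X=x_0^{\alpha'-\alpha}(1+O(\zeta_0))$ is close to one. On $[1,x_0]$ the left side of \eqref{eq:hall} is
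\[
\big|(x_0/x)^{\alpha-\alpha'}(1+O(\zeta_0))-1\big|\le C\zeta_0\big(1+\ln(x_0/x)\big)\le C\zeta_0(x_0/x)^{\beta\alpha'}.
\]

\emph{(ii) If $\Prob(V>w_1ux)\le w_2t^{-1}x^{-1/\gamma'}$ for all $x>0$, and $w_1w_2^{\gamma'}\le M_0^{1/\nu}$, then \eqref{eq:Vtail} holds.} This follows by substituting $v=w_1ux$.

Below, $M$ is always the $d$th power of an integer; rounding down to such a number affects only constants. Partition $D$ into $M$ congruent cubes, called cells. Let $\Phi_i$ be the distance to the complement in $\mathbb R^d$ of the $i$th cell, normalized so that $\|\Phi_i\|_p=1$. Its height is $O(M^{1/p})$, its H\"older constant is $O(M^{1/p+\eta/d})$, and $\int\Phi_i^{2p}=O(M)$ for $p<\infty$. Thus $x\Phi_i$ satisfies (H) or (MC) with $V=CxM^{1/\nu}$. Constant functions are given $V=0$. The index $I$ is uniform on the cells and independent of everything else.

In Steps 1--4 we take $\alpha=1/\gamma_0$ and $\zeta=c_*\delta$, with $c_*$ a small constant. Let $F_1$ have density
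\[
f_1(x)=f_0(x)\max(1,x/u)^\zeta
\]
on $[1,\infty)$, and its remaining mass at zero. We have $\int(f_1-f_0)\asymp\zeta/t$, and (i) applies with $x_0=u$ and $\zeta_0=C\zeta$. The indices of $F_0$ and $F_1$ differ by an amount of order $\delta$.

\textbf{Step 1: the number of functions.} Let $Y$ be a constant function with law $F_0$ or $F_1$. The chi-square divergence of $F_1$ from $F_0$ is at most $C\zeta^2/t=Cc_*^2\delta^{2+1/\beta}$. Take $\delta=n^{-\beta/(1+2\beta)}$. Pinsker's inequality gives the first term in both theorems.

A procedure with $B$ evaluations visits at most $B$ functions. After relabeling them in the order of the visits, we may assume $n\le B$ in Steps 2--4. In particular, $\delta_{\rm tot}\ge cB^{-\beta/(1+2\beta)}$.

\textbf{Step 2: finding the exceedances.} We show that $\delta_{\rm tot}\ge cB^{-1/\kappa_1}$, where $\kappa_1=\kappa_0+2+1/\beta$. By Step 1 we may assume $\gamma'>\gamma_0$, so that $\alpha-\zeta\ge1/\gamma'$. Under $P_\iota$, $\iota\in\{0,1\}$, draw $X$ from $F_\iota$. Put $Y\equiv X$ if $X\le u$, and $Y=X\Phi_I$ otherwise. Criterion (ii), with $w_1=CM^{1/\nu}$ and $w_2=1$, allows $M\asymp M_0$.

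We give the procedure more information. A query $(i,s)$ reveals all of $Y_i$ if $0<X_i\le u$, or if $X_i>u$ and $s$ lies in the cell $I_i$. Otherwise it returns a blank, which implies $Y_i(s)=0$. Only a query of an unrevealed function in a new cell is informative. Suppose that this function has returned blanks in $j<M$ cells. Under $P_\iota$ this history has probability $\pi_\iota$, where $\pi_\iota=1$ if $j=0$, and
\[
\pi_\iota=\tfrac12+\bar F_0(u)-j\bar F_\iota(u)/M\qquad\text{if }j\ge1.
\]
Thus $\pi_\iota\ge1/4$ and $\pi_0/\pi_1=1+O(\zeta)$. The next answer is of one of three types. It is a constant function, which happens only for $j=0$ and then has the same sub-probability law in both models. Or it is a bump of norm $x>u$, with density $f_\iota(x)/(M\pi_\iota)$. Or it is a blank, which has probability at least $1/4$. The chi-square divergence between the two conditional laws is therefore at most
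\[
\frac CM\int_u^\infty f_0(x)\Big(\frac{\pi_0}{\pi_1}\Big(\frac xu\Big)^\zeta-1\Big)^2\mathrm dx+C\Big(\frac\zeta{tM}\Big)^2\le\frac{C\zeta^2}{tM}.
\]
By the chain rule, the Kullback--Leibler divergence of the transcripts is at most $Cc_*^2B\delta^{\kappa_1}$. Take $\delta=B^{-1/\kappa_1}$. This proves the lower bound with $\varepsilon=0$ whenever $\kappa=\kappa_1$.

\textbf{Step 3: rare narrow peaks.} Let $\kappa_2=\kappa_0+1+\nu\gamma'+1/\beta$ and $\delta=B^{-1/\kappa_2-\varepsilon}$. Let $\bar x\ge u$ be a fixed power of $1/\delta$, so large that $B\bar x^{-\alpha/2}\to0$. Then
\begin{equation}\label{eq:log}
0\le(x/u)^\zeta-1\le C\delta\ln(1/\delta),\qquad u\le x\le\bar x.
\end{equation}
Let $Y$ be constant with law $F_0$. Construct $Y'$ from $Y$ as follows. If $Y\equiv0$, draw $x$ from the sub-probability density $2(f_1-f_0)$, and put $Y'=x\Phi_I$ if $x\le\bar x$ and $Y'\equiv x$ if $x>\bar x$. In all other cases put $Y'=Y$. Then $\|Y'\|_p$ has law $F_1$. By \eqref{eq:log}, criterion (ii) applies with $w_1=CM^{1/\nu}$ and $w_2=C\delta\ln(1/\delta)$. It allows $M\asymp M_0(\delta\ln(1/\delta))^{-\nu\gamma'}$.

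Run the procedure on $(Y_i)$ and on $(Y_i')$ with the same randomization. The runs agree unless a query of the first run hits a point at which $Y_i'\ne Y_i$. Conditionally on the first run, this has probability at most
\[
CB\Big(\frac\delta{tM}+\bar x^{-\alpha/2}\Big)\le CB\delta^{\kappa_2}\big(\ln(1/\delta)\big)^{\nu\gamma'}+o(1)\to0 .
\]

\textbf{Step 4: the height of a peak.} Let $p=\infty$, $\kappa_3=\kappa_0+\nu$ and $\delta=B^{-1/\kappa_3-\varepsilon}$, and choose $\bar x$ as in Step 3. Let $Y\equiv X$ have law $F_0$, and put $X'=X\max(1,X/u)^\zeta$. By (i), $X'$ satisfies \eqref{eq:hall} with index $\gamma_0(1+\zeta)$. Put $Y'=X+(X'-X)\Phi_I$ if $X\le\bar x$, and $Y'\equiv X'$ otherwise. Then $\|Y'\|_\infty=X'$. By \eqref{eq:log}, criterion (ii) applies with $w_1=CM^{1/\nu}\delta\ln(1/\delta)$ and $w_2=1$. It allows $M\asymp M_0(\delta\ln(1/\delta))^{-\nu}$. The coupled runs differ with probability at most $B/M+B\bar x^{-\alpha}\to0$.

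The exponent $\kappa$ is the largest of $\kappa_1$, $\kappa_2$ and, if $p=\infty$, $\kappa_3$. This completes the proof of Theorem~\ref{thm:total}.

\textbf{Step 5: equal allocation.} Let $p<\infty$ and $n\le m^{C_0}$. Fix an integer $J\ge2$ with $J\varepsilon>C_0$, and put $\delta=m^{-(1+\varepsilon)/\kappa'}$. An \emph{even} or \emph{odd function of size $x$} is
\[
x\sum_{j=1}^J\omega_j\Phi_{I_j},
\]
where $I_1,\dots,I_J$ are distinct cells drawn uniformly, and $\omega$ is an independent uniform element of $\{0,1\}^J$ with even or odd sum, respectively. If this sum is $i$, then the norm is $xi^{1/p}$. The probability of the sum $i$ in the odd case, minus that in the even case, is
\[
s_i=2^{1-J}(-1)^{i+1}\binom Ji .
\]

The function $\tau(\alpha)=\sum_{i=1}^Js_ii^{\alpha/p}$ is entire and not identically zero, so its zeros are isolated and of finite order. Hence there is $C_1$ such that, for large $m$, $|\tau|\ge(\ln m)^{-C_1}$ on $[1/\gamma_0-2/\ln m,\ 1/\gamma_0-1/\ln m]$. Put
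\[
\alpha=\frac1{\gamma_0}-\frac1{\ln m},\qquad\zeta=\delta(\ln m)^{-2C_1-2},\qquad x_0=J^{1/p}u .
\]
Let $\bar x>x_0$ be a fixed power of $m$ with $n\bar x^{-\alpha/2}\to0$. Define the signed density
\[
\sigma(x)=f_0(x)\Big(\frac{(x/u)^\zeta}{\tau(\alpha-\zeta)}-\frac1{\tau(\alpha)}\Big)\ind\{u<x\le\bar x\}.
\]
By the choice of $\zeta$, we have $|\sigma|\le o(\delta)f_0$ uniformly.

Under $P_0$, draw $x$ from the sub-probability density $|\sigma|$. Take an even function of size $x$ if $\sigma(x)>0$, and an odd one otherwise. These functions contribute to the law of $X$ an atom $o(1)$ at zero and a density at most $o(\delta)f_0$ on $(u,\infty)$. We can therefore assign the remaining probability to constant functions in such a way that $X$ has law $F_0$.

Let $\tilde P_1$ be obtained from $P_0$ by interchanging even and odd. Under $\tilde P_1$, the density of $X$ on $[1,\infty)$ is
\[
f_0(x)+\sum_{i=1}^Js_i\,i^{-1/p}\sigma(xi^{-1/p}).
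\]
For $x_0<x\le\bar x$ we have $i^{-1/p}f_0(xi^{-1/p})=i^{\alpha/p}f_0(x)$, and the definition of $\tau$ shows that this density equals $f_0(x)(x/u)^\zeta$. To obtain $P_1$, replace the part of $\tilde P_1$ on $\{X>\bar x\}$ by constant functions with density $f_0(x)(x/u)^\zeta$ on $(\bar x,\infty)$, and adjust the mass of the zero function. The total variation distance between $P_1$ and $\tilde P_1$ is $O(\bar x^{-\alpha/2})=o(1/n)$.

Criterion (i) applies to $P_1$ with $\alpha'=\alpha-\zeta$ and $\zeta_0=o(\delta)$. Since $x^{-\alpha}\le Cx^{-1/\gamma_0}$ on $[1,\bar x]$, criterion (ii) applies to both laws with $w_1=CM^{1/\nu}$ and $w_2=\delta$. Hence $P_0,P_1\in\mathcal P$ for some
\[
M\asymp M_0\delta^{-\nu\gamma'}=m^{1+\varepsilon}.
\]

It remains to compare $P_0$ and $\tilde P_1$. For each function, reveal in advance whether it was drawn from the constant component, together with its value or its size. This information has the same law in both models. Let a query reveal whether its cell is one of $I_1,\dots,I_J$, and if so, the corresponding bit $\omega_j$. Any $J-1$ of the bits are independent and fair under either parity. The two transcripts can therefore be coupled to agree until all $J$ cells of some function have been found. At every stage, the cells not yet found are uniformly distributed among the cells not yet queried. So $m$ queries find all $J$ cells of a given function with probability at most $\binom mJ/\binom MJ\le(m/M)^J$. The total variation distance between the transcripts under $P_0$ and $P_1$ is thus at most
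\[
n(m/M)^J+o(1)\le Cm^{C_0-J\varepsilon}+o(1)\to0 .
\]
The two indices differ by an amount of order $\zeta$, and $\zeta\ge m^{-(1+2\varepsilon)/\kappa'}$ for large $m$. As $\varepsilon$ is arbitrary, this completes the proof of Theorem~\ref{thm:each}. \qed

\section{Details related to Example \ref{ex:sup} and Example \ref{ex:mc}}\label{app:examples}

If $W\ge0$ is independent of $\mathcal R$ and $0<\E W^{15}<\infty$, then
\[
\Prob(\mathcal RW>x)=\E\big(1-e^{-(W/x)^5}\big)=x^{-5}\E W^5-\tfrac12x^{-10}\E W^{10}+O(x^{-15}).
\]
Thus $\mathcal RW\in2RV_{1/5,-1}$, its tail quantile function is of order $t^{1/5}$, and $A(t)$ can be taken proportional to $1/t$. In both examples $X$ and $V$ are of this form. Hence $\gamma=\gamma'=1/5$, $\mu\asymp1/m$, $U_V(n)/U_X(n/k)\asymp k^{1/5}$, and $\sqrt kA(n/k)$ converges.

In Example~\ref{ex:sup}, $V$ is $\mathcal R$ times the $\eta$-H\"older constant of Brownian motion, which has all moments for $\eta<1/2$. The first condition in \eqref{eq:old} reads $k^{7/10}m^{-\eta}\to0$, and so it forces $m/n^{14/15}\to\infty$. For Scheme 3 take $\eta=2/5$, so that $\nu=5/2$ and $\nu\gamma'=1/2$. With $b=4/5$ we have $N^{1-b}/t\to0$, and $\mathcal E_n\asymp m^{-2/5}$.

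In Example~\ref{ex:mc}, (MC) holds with $V=\mathcal R\|\mathcal Z\|_4$ and $\nu=4$. The second condition in \eqref{eq:old} reads $k^{7/10}(n/m)^{1/4}\to0$, that is, $m/n^{43/15}\to\infty$. Any $a\in(1,5/4)$ is admissible in Theorem~\ref{thm:clt}. This gives $\mathcal E_n\asymp m^{-1/2}+n^{1/3}m^{-a}$ for Scheme 1 with $Q=2$, and $\mathcal E_n\asymp m^{-1/2}$ for Scheme 2.

\end{appendices}
\end{document}
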